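\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CJ}{C^{\mathrm J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\disj}{\mathbin{\dot\cup}}
\newcommand{\prob}{F2\mid\mathrm{nr\mbox{-}a}(M_2)\mid C_{\max}}
\newcommand{\SSum}{\textnormal{\textsc{Subset Sum}}}
\newcommand{\Enum}{\textnormal{\textsc{Enum}}}
\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}

\title{Approximating the Two-Machine Flow Shop with a Non-Resumable
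Non-Availability Interval on the Second Machine Has the Same Time Exponent as
Subset Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies makespan minimization in a two-machine permutation flow shop
whose second machine is down during one fixed interval, with non-resumable
operations. Lu, Yuan, Liu, and Han recently gave a $10/7$-approximation and
excluded an FPTAS unless $\mathrm P=\mathrm{NP}$. A PTAS is known from work of
Kubzin, Potts, and Strusevich on the semi-resumable model. We determine the
time exponent of achieving ratio $1+\eps$, in three steps. First, we give a
deterministic scheme that uses $O(n\log n)+2^{1/\eps}\eps^{-O(1)}$ arithmetic
operations. Second, we reduce $(1+\eps)$-approximation to $2^{o(1/\eps)}$
instances of \SSum{} with at most $\lceil1/\eps\rceil$ items each. With the
Horowitz--Sahni algorithm, this lowers the exponential factor to
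$2^{(1/2+o(1))/\eps}$. Third, we reduce \SSum{} with $N$ items to approximation
with $\eps=1/(N+4)$. Consequently, the infimum of the constants $\sigma$ for
which a scheme runs in time $2^{\sigma/\eps}$ equals the infimum for which
\SSum{} can be solved in time $2^{\sigma N}$, both up to polynomial factors. The
equality holds for deterministic and for randomized algorithms and needs no
complexity hypothesis.
\end{abstract}

\section{Introduction}

A planned maintenance period divides the time of a machine into two parts. If
work cannot be carried across the division, a scheduler must decide which jobs
fit into the first part, and this decision has no tolerance: an operation that
overruns by any amount is lost. We ask how much computation is needed to make
the decision nearly optimally in a flow shop.

There are $n$ jobs, all available at time zero. Job $j$ needs $a_j$ time units
on machine $M_1$ and afterwards $b_j$ time units on machine $M_2$. Without
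maintenance, Johnson's rule minimizes the makespan in $O(n\log n)$
time~\cite{Johnson}. In our problem $M_2$ cannot work during a given interval
$[s,t]$, where $0\le s<t$. An interrupted operation may keep all, part, or none
of its progress; these are the resumable, semi-resumable, and non-resumable
models. We treat the last one, written
\[
 \prob .
\]
The data are integers, processing times are positive, and schedules are
permutation schedules.

Lee obtained the first hardness and approximation results for two-machine flow
shops with such an interval~\cite{Lee97,Lee99}. The resumable problem has a
fully polynomial-time approximation scheme (FPTAS) whichever machine is
affected~\cite{NgKovalyov}, and so does the non-resumable problem with the
interval on $M_1$~\cite{LuM1}. For the interval on $M_2$, Lu, Yuan, Liu, and
Han~\cite{LYLH} gave a $10/7$-approximation running in $O(n^2\log n)$ time and a
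pseudopolynomial exact algorithm. They also proved that there is no FPTAS unless
$\mathrm P=\mathrm{NP}$, and they asked for a better ratio. Kubzin, Potts, and
Strusevich~\cite{KPS} had earlier developed a polynomial-time approximation
scheme (PTAS) for one interval in the semi-resumable model, of which the
non-resumable model is the extreme case. The existence of a PTAS is therefore
not our contribution. The question we address is the best possible running time
of such a scheme.

The answer is expressed through \SSum, which asks whether some of $N$ given
positive integers add up to a given target. Horowitz and Sahni solve it in time
$2^{N/2}$ up to polynomial factors~\cite{HS}. Several recent preprints report
smaller exponents~\cite{LiYe,KimFan,OpenAI}. With $|I|$ denoting the input
length, define
\begin{align*}
 \sigma_{\mathrm{SS}}&=\inf\{\sigma\ge0:\ \SSum\text{ is solvable in time }
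   2^{\sigma N}|I|^{O(1)}\},\\
 \sigma_{\mathrm{FS}}&=\inf\{\sigma\ge0:\ \prob\text{ has a $(1+\eps)$-scheme
   with time }2^{\sigma/\eps}|I|^{O(1)}\}.
\end{align*}
The degree of the polynomial may not depend on $\eps$. Each quantity has a
deterministic and a bounded-error randomized version.

\medskip
\noindent\textbf{Our contributions.}
We prove the following for $\prob$.

\begin{enumerate}[leftmargin=2.8em,label=\textbf{(C\arabic*)}]
 \item For every integer $k\ge2$ and every $\eta\in(0,1/2]$, ratio
 $1+1/(k+1)+\eta$ is achieved deterministically with
 $O(n\log n)+2^k\eta^{-O(1)}$ arithmetic operations
 (Theorem~\ref{thm:enum}). Thus six enumerated jobs, the number used
 in~\cite{LYLH}, give ratio $8/7+\eta$. Ratio $1+\eps$ takes
 $O(n\log n)+2^{1/\eps}\eps^{-O(1)}$ operations.

 \item With $k=\lceil1/\eps\rceil$, ratio $1+\eps$ reduces to
 $2^{O(\sqrt k\log k)}$ instances of \SSum{} with at most $k$ items each
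 (Theorem~\ref{thm:reduce}). This gives a deterministic scheme whose
 exponential factor is $2^{(1/2+o(1))/\eps}$. Granting the randomized \SSum{}
 algorithm of the preprint~\cite{OpenAI}, it gives a randomized scheme with
 factor $2^{(0.49+o(1))/\eps}$.

 \item \SSum{} with $N$ items reduces to fewer than $N$ approximation problems
 with $\eps=1/(N+4)$ and $t-s=1$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Together, (C2) and (C3) give our main result, Theorem~\ref{thm:main}:
\[
 \sigma_{\mathrm{FS}}=\sigma_{\mathrm{SS}} .
\]
Hence no approximation scheme for this problem has a smaller exponent than ours
has when it is equipped with the best \SSum{} algorithms. We know of no earlier
determination of this exponent.

The closest result in spirit is the equivalence between approximate
two-dimensional knapsack and $k$-SUM due to Bringmann, Kulik, and
W\k{e}grzycki~\cite{BKW}. They also create slack by discarding low-value items,
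replace the remaining ones by representative sets, and convert inequalities to
equations. We use the conversion of Nederlof, van Leeuwen, and van der
Zwaan~\cite{NLZ} with the coefficient reduction of Frank and Tardos~\cite{FT}.
Its cost is exponential in the number of inequalities, and a flow shop has one
inequality for every job. Our main new step is an exchange argument showing that
$O(\sqrt k)$ inequalities are enough. From~\cite{LYLH} we take the partition
formulation, the exact dynamic program, the ratio order, and the idea of two
anchor jobs. The reduction there uses $\eps=1/(50N)$ for $N$ numbers; (C3)
removes the factor $50$.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} collects the facts about Johnson schedules that we
need. Sections~\ref{sec:enum}, \ref{sec:reduce}, and~\ref{sec:lower} prove (C1),
(C2), and (C3). Section~\ref{sec:discussion} discusses the scope of the results,
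and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and structural decomposition}
\label{sec:prelim}

Let $\J$ be the job set. Put $\ell_j=\min\{a_j,b_j\}$ and $h_j=\max\{a_j,b_j\}$,
and write $a(Q)$, $b(Q)$, $h(Q)$ for sums over a set $Q$. Let
\[
 A=a(\J),\qquad D=\max\{a(\J),b(\J)\}\le\OPT .
\]
Job $j$ is \emph{early} if $a_j\le b_j$ and \emph{late} otherwise. The two
\emph{classes} are denoted $\E$ and $\V$. The Johnson order $\prec$ lists $\E$ by
nondecreasing $a_j$ and then $\V$ by nonincreasing $b_j$, with ties fixed
arbitrarily. The \emph{cut} of $Q$ at $q\in Q$ is
\[
 \Psi_q(Q)=a(Q_{\preceq q})+b(Q_{\succeq q}).
\]
Cuts are defined in the same way for any other order of $Q$. In the absence of
maintenance, the makespan of an order is its largest cut. Johnson's theorem says
that the minimum over all orders is
\[
 \CJ(Q)=\max_{q\in Q}\Psi_q(Q),\qquad \CJ(\varnothing)=0 .
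\]
In particular, $\CJ(Q)\ge\max\{a(Q),b(Q)\}$.

The \emph{inward order} of a class is the Johnson order on $\E$ and its reverse
on $\V$. In both cases $\ell_j$ is nondecreasing along it. If $p,q\in Q$ belong
to one class and $p$ comes first in the inward order, then cancelling common
terms gives
\begin{equation}
 \Psi_q(Q)-\Psi_p(Q)=\ell_q-h_p-
 \sum_{i\in Q\text{ strictly between }p\text{ and }q}(h_i-\ell_i).
 \label{eq:difference}
\end{equation}

Call a set $X$ \emph{feasible} if $\CJ(X)\le s$. Throughout, $Y$ denotes the
complement of $X$ in the job set under consideration, and likewise for $Y^*$,
$Y'$, and so on. Define
\begin{equation}
 f(X)=\max\{t+b(Y),\ a(X)+\CJ(Y)\}.
 \label{eq:f}
\end{equation}
The \emph{canonical schedule} of a feasible $X$ runs $X$ and then $Y$, each in
Johnson order. It leaves no idle time on $M_1$ and starts $Y$ on $M_2$ no
earlier than $t$. The next lemma is from~\cite[Lemmas 2.1 and 2.2]{LYLH}.

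\begin{lemma}
\label{lem:canonical}
The canonical schedule of a feasible set $X$ has makespan at most $f(X)$. If
$\CJ(\J)>s$, then $\OPT$ is the minimum of $f$ over the feasible sets.
\end{lemma}

\begin{proof}
The second operations of $X$ end by $s$. Those of $Y$, if any, end at the larger
of $t+b(Y)$ and the largest value $a(X)+\Psi_q(Y)$. Conversely, in any schedule
the jobs completed by $s$ form a feasible prefix $X$. If $\CJ(\J)>s$, then
$Y\ne\varnothing$. All of $b(Y)$ is processed after $t$, and $Y$ starts on $M_1$
no earlier than $a(X)$. So the makespan is at least $f(X)$.
\end{proof}

For $j\in Q$ we have
\begin{equation}
 \CJ(Q\setminus\{j\})+\ell_j\le\CJ(Q)\le\CJ(Q\setminus\{j\})+a_j+b_j .
 \label{eq:one-job}
\end{equation}
The left inequality holds because $j$ adds $a_j$ or $b_j$ to every cut of
$Q\setminus\{j\}$; it is trivial when $Q=\{j\}$. For the right inequality, run
$j$ alone before the other jobs. In particular, subsets of feasible sets are
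feasible.

\begin{lemma}
\label{lem:sandwich}
Let $Q=U\disj Z\disj W$ with $U\subseteq\E$ and $W\subseteq\V$, and put
$M=a(U)+\CJ(Z)+b(W)$. Then $M\le\CJ(Q)$. If $\ell_j\le\gamma$ for all
$j\in U\cup W$, then
\[
 \CJ(Q)\le\max\{M,\ b(Q)+\gamma,\ a(Q)+\gamma\}.
\]
The second term may be omitted if $U=\varnothing$, and the third if
$W=\varnothing$.
\end{lemma}

\begin{proof}
The lower bound follows by applying \eqref{eq:one-job} to each job of
$U\cup W$. For the upper bound, sequence $U$, then $Z$ in Johnson order, then
$W$. A cut at a job of $Z$ is at most $M$. A job $q\in U$ has only early
predecessors, so its cut is at most $b(Q)+a_q$. A job $q\in W$ has only late
successors, so its cut is at most $a(Q)+b_q$.
\end{proof}

An \emph{exchange pair} for $X$ is a pair $(i,q)$ with $i\in Y$, $q\in X$, and
$h_i<\ell_q$. Its \emph{gap} is $\ell_q-h_i$ and its \emph{cost} is $b_q-b_i$.
To \emph{perform} it is to replace $q$ by $i$ in $X$.

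\begin{lemma}
\label{lem:moves}
\begin{enumerate}[label=\textnormal{(\roman*)}]
 \item Moving a job $j$ from $X$ to $Y$ lowers $\CJ(X)$ by at least $\ell_j$ and
 raises $f(X)$ by at most $b_j$.
 \item Performing an exchange pair lowers $\CJ(X)$ by at least its gap and
 raises $f(X)$ by at most its cost.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:one-job}, because $a(X)$ falls by $a_j$. For
(ii), put $i$ in the position of $q$ in the Johnson sequence of $X$. Every cut
contains an operation in that position, and both operations become shorter by at
least $\ell_q-h_i$. Next put $q$ in the position of $i$ in the Johnson sequence
of $Y$. Every cut grows by at most $(a_q-a_i)+(b_q-b_i)$. Meanwhile $a(X)$ falls
by $a_q-a_i$ and $b(Y)$ grows by $b_q-b_i$. Restoring Johnson order on either
side does not increase its makespan.
\end{proof}

\section{An efficient approximation scheme}
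\label{sec:enum}

\subsection{The algorithm}

If $\CJ(\J)\le s$, the Johnson schedule is optimal and we return it. In the rest
of this section and in Section~\ref{sec:reduce}, assume $\CJ(\J)>s$; then
$\OPT>t$. Fix an integer $k\ge2$ and a rational $\eta\in(0,1/2]$, and set
\[
 \beta=\frac{D}{k+1},\qquad g=\frac{\eta D}{15}.
\]

\smallskip
\noindent\emph{Compression.}
A job is \emph{tiny} if $b_j<g$. In each class, list the tiny jobs by
nondecreasing $a_j/b_j$. Cut the list into consecutive \emph{bundles}, closing a
bundle as soon as its $b$-load reaches $g$. Every bundle has $b$-load in
$[g,2g)$, and each class leaves a \emph{remainder} of $b$-load below $g$. Set
the two remainders aside. Replace each bundle $Q$ by one job with processing
times $(a(Q),b(Q))$; this job lies in the same class as the members of $Q$.

Let $\K$ consist of these new jobs and the jobs that are not tiny, and let
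$m=|\K|$. Then
\begin{equation}
 b_j\ge g\quad(j\in\K),\qquad a(\K),\,b(\K)\le D,\qquad m\le15/\eta .
 \label{eq:compressed}
\end{equation}
Let $f^*$ be the minimum of $f$ over the feasible subsets of $\K$. If $m=0$, the
empty set attains it and no search is needed, so assume $m\ge1$. Put
\[
 \delta=\frac{g}{(m+1)^2}\le\frac g4,\qquad u=\frac{\delta}{m+1}.
\]
A job of $\K$ is \emph{large} if $b_j>\beta$ and \emph{small} otherwise. Denote
these sets by $L$ and $S$. By \eqref{eq:compressed}, $|L|\le k$. A job of $\K$,
large or small, is \emph{light} if $a_j<\delta$. The light jobs are early and
form a prefix $G_0$ of the Johnson order of $\K$.

\smallskip
\noindent\emph{The rounded candidate.}
Round all processing times in $\K$ up to multiples of $u$, and mark rounded
quantities by a hat. Let $X^{\mathrm r}$ minimize $\hat f(X)$ subject to
$\hat C^{\mathrm J}(X)\le s$.

\smallskip
\noindent\emph{Representative sets.}
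For each value attained by $\hat b(R)$ over the sets $R\subseteq S\cap G_0$, keep
one such set whose \emph{unrounded} load $a(R)$ is smallest. Call the resulting
family $\R$. It contains $\varnothing$.

\begin{algorithm}[ht]
\caption{\Enum}
\begin{algorithmic}[1]
\State If $\CJ(\J)\le s$, return the Johnson schedule.
\State Compute $\K$, the candidate $X^{\mathrm r}$, and the family $\R$.
\For{each $R\in\R$ and each $Z\subseteq L$}
 \State If $R\cup Z$ is feasible, record it as a candidate.
\EndFor
\State Take a candidate with smallest $f$ and expand it by
Lemma~\ref{lem:compress}(ii).
\end{algorithmic}
\end{algorithm}

\subsection{The loss from compression}

\begin{lemma}
\label{lem:compress}
\begin{enumerate}[label=\textnormal{(\roman*)}]
 \item $f^*\le\OPT+10g$.
 \item Every feasible $X\subseteq\K$ yields a schedule for $\J$ with makespan at
 most $\max\{f(X),A\}+2g$.
\end{enumerate}
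\end{lemma}

\begin{proof}
(i) Take an optimal partition $(X^*,Y^*)$ of $\J$ and delete the remainders from
both sides. By \eqref{eq:one-job}, $X^*$ stays feasible and $f(X^*)\le\OPT$.
Write $X^*=U^*\disj Z\disj W^*$, where $U^*$ and $W^*$ are its tiny early and
tiny late jobs.

Let $U$ be the longest prefix of the list of early bundles with
$b(U)\le b(U^*)-2g$. If $b(U^*)<2g$, let $U=\varnothing$. Define $W$ from $W^*$
and the late bundles in the same way. Since bundles have $b$-load below $2g$,
\begin{equation}
 b(U^*)-4g\le b(U)\le b(U^*),\qquad b(W^*)-4g\le b(W)\le b(W^*).
 \label{eq:bundle-b}
\end{equation}

Suppose $W\ne\varnothing$. It is a proper prefix of the list. Let $\rho>1$ be
the ratio $a_j/b_j$ of the first tiny late job that follows it. The number
$a_j-\rho b_j$ is nonpositive for the jobs bundled into $W$ and nonnegative for
the other tiny late jobs. Hence $a(W)-\rho b(W)\le a(W^*)-\rho b(W^*)$, and so
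\[
 a(W^*)-a(W)\ge\rho\bigl(b(W^*)-b(W)\bigr)\ge2g .
\]
The same argument applies to a nonempty $U$ with some $\rho>0$. Thus
$a(U)\le a(U^*)$ and $a(W)\le a(W^*)$ in all cases.

Put $X=U\cup Z\cup W$ and apply Lemma~\ref{lem:sandwich} with $\gamma=2g$. The
first term satisfies
\[
 a(U)+\CJ(Z)+b(W)\le a(U^*)+\CJ(Z)+b(W^*)\le\CJ(X^*)\le s .
\]
If $U\ne\varnothing$, then $b(X)+2g\le b(X^*)\le s$. If $W\ne\varnothing$, then
$a(X)+2g\le a(X^*)\le s$. Therefore $X$ is feasible.

By \eqref{eq:bundle-b}, $t+b(Y)\le\OPT+8g$. Decompose
$Y=\bar U\disj\bar Z\disj\bar W$ and $Y^*=\bar U^*\disj\bar Z\disj\bar W^*$ in
the same manner as above. We have $a(U)+a(\bar U)=a(U^*)+a(\bar U^*)$,
$a(W)\le a(W^*)$, and $b(\bar W)\le b(\bar W^*)+4g$. The lower bound of
Lemma~\ref{lem:sandwich} for $Y^*$ now gives
\[
 a(X)+a(\bar U)+\CJ(\bar Z)+b(\bar W)\le a(X^*)+\CJ(Y^*)+4g\le\OPT+4g .
\]
The upper bound for $Y$, together with $a(X)\le s<t$, gives
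\[
 a(X)+\CJ(Y)\le\max\{\OPT+4g,\ t+b(Y)+2g,\ A+2g\}\le\OPT+10g .
\]

(ii) Take the canonical schedule of $X$. On each machine, process the members of
a bundle consecutively in the slot of that bundle. Append the first operations of
the remainders on $M_1$; they end at time $A$. Run their second operations from
time $\max\{f(X),A\}\ge t$. These have total length less than $2g$.
\end{proof}

Until the end of Section~\ref{sec:reduce}, all partitions are partitions of $\K$.

\subsection{Partitions with slack}

Say that $X$ \emph{has slack} if $\CJ(X)\le s-\delta$.

\begin{lemma}
\label{lem:slack}
The set $X^{\mathrm r}$ is feasible, and $f(X^{\mathrm r})\le f(X)+\delta$ for
every $X$ with slack.
\end{lemma}

\begin{proof}
A cut of $X$ involves at most $m+1$ operations. So does $a(X)$ plus a cut of
$Y$. Rounding therefore raises $\CJ(X)$ and $f(X)$ by amounts between $0$ and
$(m+1)u=\delta$. It follows that $X^{\mathrm r}$ is feasible. A set $X$ with
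slack satisfies $\hat C^{\mathrm J}(X)\le s$, whence
$f(X^{\mathrm r})\le\hat f(X^{\mathrm r})\le\hat f(X)\le f(X)+\delta$.
\end{proof}

\subsection{Partitions whose small jobs are light}

A small job that is not light has $\ell_j\ge\delta$. If $X$ contains one,
Lemma~\ref{lem:moves}(i) creates slack at a cost of at most $\beta$. The
representative sets cover the remaining case.

\begin{lemma}
\label{lem:light}
Let $X$ be feasible with $X\cap S\subseteq G_0$. There is $R\in\R$ such that
$X'=R\cup(X\cap L)$ is feasible and
\[
 b(Y')\le b(Y)+\beta+\delta,\qquad f(X')\le f(X)+\beta+2\delta .
\]
\end{lemma}

\begin{proof}
Put $R_0=X\cap S$ and $Z=X\cap L$. If $R_0=\varnothing$, take $R=\varnothing$.
Otherwise choose $j\in R_0$, and let $R\in\R$ satisfy
$\hat b(R)=\hat b(R_0\setminus\{j\})$. Then $a(R)\le a(R_0)$ and
$|b(R)-b(R_0\setminus\{j\})|\le mu\le\delta$. Since $2\delta\le g\le b_j\le\beta$,
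\[
 b(R_0)-\beta-\delta\le b(R)\le b(R_0)-\delta .
\]
This proves the bound on $b(Y')$. By Lemma~\ref{lem:sandwich} with
$\gamma=\delta$ and $W=\varnothing$,
\[
 \CJ(X')\le\max\{a(R)+\CJ(Z),\ b(X')+\delta\}
 \le\max\{a(R_0)+\CJ(Z),\ b(X)\}\le\CJ(X).
\]

Now consider $a(X')+\Psi_q(Y')$ for $q\in Y'$. If $q$ is not light, then
$q\in Y$, and each light job $i$ contributes $a_i$ whichever side it is on. The
value thus equals $a(X)+\Psi_q(Y)\le f(X)$. If $q$ is light, all its predecessors
are early, so the value is at most $s+b(Y')+\delta\le f(X)+\beta+2\delta$.
\end{proof}

\subsection{Approximation guarantee}

\begin{theorem}
\label{thm:enum}
For $k\ge2$ and $\eta\in(0,1/2]$, Algorithm \Enum{} returns a schedule for
$\prob$ with makespan at most
\[
 \OPT+\Bigl(\frac1{k+1}+\eta\Bigr)D\le\Bigl(1+\frac1{k+1}+\eta\Bigr)\OPT .
\]
It uses $O(n\log n)+2^k\eta^{-O(1)}$ arithmetic operations, counting comparisons
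and roundings.
\end{theorem}

\begin{proof}
Let $X^*$ attain $f^*$. If $X^*$ contains a small job that is not light,
Lemmas~\ref{lem:moves}(i) and~\ref{lem:slack} give
$f(X^{\mathrm r})\le f^*+\beta+\delta$. Otherwise Lemma~\ref{lem:light} gives an
enumerated candidate of value at most $f^*+\beta+2\delta$. By
Lemma~\ref{lem:compress} and $A\le\OPT$, the returned makespan is at most
$\OPT+\beta+13g\le\OPT+\beta+\eta D$.

The initial test, the compression, and the expansion take $O(n\log n)$
operations. Both $m$ and $D/u$ are $\eta^{-O(1)}$. To find $X^{\mathrm r}$, apply
the dynamic program of~\cite[Section 4]{LYLH} to the rounded jobs. It scans them
in their own Johnson order and stores all attainable tuples
$(\hat a(X),\hat b(Y),\hat C^{\mathrm J}(X),\hat C^{\mathrm J}(Y))$. Appending
$j$ to a side $Q$ changes its makespan to
$\max\{\hat C^{\mathrm J}(Q),\hat a(Q)+\hat a_j\}+\hat b_j$, which the tuple and
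the scan position determine. Each coordinate takes $O(D/u+m)$ values. The
standard knapsack recursion computes $\R$, which has $O(D/u+m)$ members. Finally,
each of the at most $2^k|\R|$ enumerated sets is evaluated in $O(m)$ operations.
\end{proof}

For $\eps\in(0,1)$, the choice
\begin{equation}
 k=\lceil1/\eps\rceil,\qquad \eta=\frac1{k(k+1)}
 \label{eq:parameters}
\end{equation}
makes $1/(k+1)+\eta=1/k\le\eps$. This completes the proof of (C1).

\section{A reduction to Subset Sum}
\label{sec:reduce}

We now replace the enumeration of the large jobs by calls to \SSum. The
parameters are those of \eqref{eq:parameters}, so $m=O(k^2)$ and
$\delta\le g\le\beta$. The aim is to describe a good partition by $O(\sqrt k)$
linear inequalities. The objective may be approximated, but feasibility has to be
described exactly.

\subsection{Blocks and an upper estimate of the objective}

A \emph{block} is a nonempty set of jobs of one class that are consecutive in the
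Johnson order of $\K$. For a block $G$, let $\lambda(G)=\max_{j\in G}\ell_j$. Its
\emph{width} is $\lambda(G)-\min_{j\in G}\ell_j$.

The \emph{base blocks} are $G_0$, if it is nonempty, and the groups obtained by
dividing the other jobs of each class according to $\lfloor\ell_j/\beta\rfloor$.
Each base block has width at most $\beta$. If a class has $v$ nonempty groups,
then one job from each group gives
\[
 \beta\,v(v-1)/2\le\sum_{j\in\K}\ell_j\le D=(k+1)\beta .
\]
Hence the number $w$ of base blocks is $O(\sqrt k)$.

For a base block $G$, let $Y_{\prec G}$ and $Y_{\succ G}$ be the jobs of $Y$
before and after $G$ in Johnson order. Define
\begin{align*}
 \Phi_G(X)&=a(X)+a(Y_{\prec G})+h(Y\cap G)+b(Y_{\succ G})+\lambda(G),\\
 \Phi(X)&=\max\bigl(\{t+b(Y)\}\cup\{\Phi_G(X):G\cap Y\ne\varnothing\}\bigr).
\end{align*}
Each $\Phi_G$ is an affine function, with integer coefficients, of the indicator
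vector of $X$. Also, $t\le\Phi(X)\le t+3D$.

\begin{lemma}
\label{lem:estimate}
If $X$ is feasible, then $f(X)\le\Phi(X)$. If a base block $G$ meets $Y$, then
$\Phi_G(X)\le f(X)+\beta$.
\end{lemma}

\begin{proof}
Let $q\in Y\cap G$. The jobs of $Y\cap G$ contribute at most $h(Y\cap G)+\ell_q$
to $\Psi_q(Y)$, with equality when $q$ is the first of them in the inward order.
Thus $a(X)+\Psi_q(Y)\le\Phi_G(X)$. For the first job, the difference is
$\lambda(G)-\ell_q\le\beta$. This proves both claims when $Y\ne\varnothing$. If
$Y=\varnothing$ and $X$ is feasible, then $f(X)=t=\Phi(X)$.
\end{proof}

\subsection{Uniform blocks}

A job $j$ of a block $G$ is \emph{inner} in $G$ if $h_j<\lambda(G)$. A set $X$ is
\emph{uniform} on $G$ if it contains either all or none of the inner jobs of $G$.
We use three observations.

\begin{enumerate}[label=(O\arabic*),leftmargin=3em]
 \item A job that is inner in a sub-block of $G$ is inner in $G$.
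 \item The processing times of inner jobs lie in
 $[\min_{j\in G}\ell_j,\lambda(G))$. So an exchange pair formed by two inner jobs
 costs at most the width of $G$.
 \item The block $G_0$ has no inner job, because $h_j\ge g>\delta>\lambda(G_0)$
 for $j\in G_0$. Every set is uniform on it.
\end{enumerate}

The following lemma is the core of the reduction.

\begin{lemma}
\label{lem:normal}
At least one of the following holds.
\begin{enumerate}[label=\textnormal{(\alph*)}]
 \item Some set $X$ with slack has $f(X)\le f^*+\beta+g$.
 \item Some feasible set $X$ has $X\cap S\in\R$ and $\Phi(X)\le f^*+\beta+2g$,
 and $\K$ can be divided into at most $4w$ blocks on each of which $X$ is
 uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from a set attaining $f^*$, and perform exchange pairs of cost at most
$\delta$ as long as any exist. Rank the jobs from $1$ to $m$ by nondecreasing
$\ell_j$. Each exchange lowers the sum of the ranks in the set, so there are at
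most $m^2$ exchanges. By Lemma~\ref{lem:moves}(ii), the final set $X_1$ is
feasible and satisfies
\[
 f(X_1)\le f^*+m^2\delta\le f^*+g .
\]
Assume that (a) fails. The stopping rule and Lemma~\ref{lem:moves} then give
three properties of $X_1$.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
 \item No exchange pair has cost at most $\delta$.
 \item No exchange pair has both gap at least $\delta$ and cost at most $\beta$.
 \item Every small job in $X_1$ is light.
\end{enumerate}

We divide each base block $G\ne G_0$ into at most four blocks on which $X_1$ is
uniform. The words ``last'' and ``after'' refer to the inward order, and empty
parts are dropped. If $X_1$ contains no inner job of $G$, leave $G$ whole.
Otherwise let $q$ be the last inner job of $G$ that lies in $X_1$. Divide $G$
into
\[
 G^-=\{j\in G:\ell_j\le\ell_q-\delta\},\qquad
 G^+=\{j\in G:j\text{ is after }q\},\qquad
 G^\circ=G\setminus(G^-\cup G^+).
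\]

\smallskip
\noindent\emph{The part $G^+$.}
By (O1) and the choice of $q$, no inner job of $G^+$ lies in $X_1$.

\smallskip
\noindent\emph{The part $G^-$.}
An inner job $i$ of $G^-$ has $h_i<\ell_q-\delta$. If $i\notin X_1$, then $(i,q)$
is an exchange pair of gap greater than $\delta$. Both jobs are inner in $G$, so
its cost is at most $\beta$ by (O2). This contradicts (P2). Hence all inner jobs
of $G^-$ lie in $X_1$.

\smallskip
\noindent\emph{The part $G^\circ$.}
This block has width less than $\delta$. If $X_1$ contains none of its inner
jobs, leave it whole. Otherwise let $q'$ be the last inner job of $G^\circ$ in
$X_1$, and cut $G^\circ$ immediately after $q'$. The second piece has no inner
job in $X_1$, by (O1). An inner job $i$ of the first piece has $h_i<\ell_{q'}$.
If $i\notin X_1$, then $(i,q')$ is an exchange pair of two inner jobs of
$G^\circ$. Its cost is less than $\delta$ by (O2), contradicting (P1). Hence all
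inner jobs of the first piece lie in $X_1$.

\smallskip
By (P3), Lemma~\ref{lem:light} applies to $X_1$. Let $X$ be the resulting
feasible set. It has $X\cap S\in\R$ and differs from $X_1$ only inside $G_0$. By
(O3), it is uniform on $G_0$ as well as on all the blocks just constructed.

It remains to bound $\Phi(X)$. Let $G\ne G_0$ be a base block that meets $Y$. It
also meets $Y_1$, and a light job $j$ contributes $a_j$ to $\Phi_G$ from either
side. So $\Phi_G(X)=\Phi_G(X_1)\le f(X_1)+\beta$ by Lemma~\ref{lem:estimate}.
Next, $t+b(Y)\le f(X_1)+\beta+\delta$ by Lemma~\ref{lem:light}. Finally, if $G_0$
meets $Y$, then
\[
 \Phi_{G_0}(X)=a(X)+b(Y)+\lambda(G_0)\le t+b(Y)+\delta .
\]
Thus $\Phi(X)\le f(X_1)+\beta+2\delta\le f^*+\beta+2g$, and (b) holds.
\end{proof}

\subsection{One feasibility inequality per block}

A \emph{pattern} for a block $G$ consists of a type, \emph{full} or
\emph{empty}, and at most one \emph{pivot}, which must be a job of $G$ that is
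not inner. Let $G'$ be the set of jobs of $G$ before the pivot in the inward
order, or let $G'=G$ if there is no pivot. A set $X$ \emph{matches} the pattern
if it contains the pivot, when there is one, and
\[
 X\cap G'=
 \begin{cases}
  \{j\in G':j\text{ is inner in }G\}&\text{if the type is full},\\
  \varnothing&\text{if the type is empty}.
 \end{cases}
\]
Jobs after the pivot are unrestricted. A block has at most $2(m+1)$ patterns.

\begin{lemma}
\label{lem:pattern}
A set that is uniform on $G$ matches some pattern for $G$. Every pattern either
forces $X\cap G=\varnothing$ or determines a job $c$, computable in polynomial
time, such that every matching set $X$ contains $c$ and satisfies
\[
 \max_{q\in X\cap G}\Psi_q(X)=\Psi_c(X).
\]
\end{lemma}

\begin{proof}
For the first claim, take as pivot the first job of $X\cap G$ that is not inner,
if there is one. Choose the type according to whether $X$ contains all or none of
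the inner jobs.

For the second claim, let $P$ be the set of jobs that the pattern forces into
$X$. If $P=\varnothing$, there is no pivot and $X\cap G=\varnothing$. Suppose
$P\ne\varnothing$. For two jobs of $P$, the pattern fixes the membership of every
job between them. By \eqref{eq:difference}, the difference of their cuts is the
same for all matching sets. So one job $c\in P$ has the largest cut in $P$ for
all matching sets, and \eqref{eq:difference} lets us compute it.

Any $q\in(X\cap G)\setminus P$ comes after the pivot $p$. Since $p$ is not inner,
$h_p\ge\lambda(G)\ge\ell_q$. Then \eqref{eq:difference} gives
$\Psi_q(X)\le\Psi_p(X)\le\Psi_c(X)$.
\end{proof}

We call $c$ the \emph{anchor} of the pattern. If $x$ is the indicator vector of
a matching set $X$, then
$\Psi_c(X)=\sum_{j\preceq c}a_jx_j+\sum_{j\succeq c}b_jx_j$ is linear in $x$.

\subsection{From inequalities to one equation}

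Frank and Tardos~\cite{FT} proved the following. Given $v\in\mathbb Q^d$ and a
positive integer $M$, one can compute in polynomial time a vector
$\bar v\in\mathbb Z^d$ with $\|\bar v\|_\infty\le2^{4d^3}M^{d(d+2)}$ such that
$v\cdot z$ and $\bar v\cdot z$ have the same sign for every $z\in\mathbb Z^d$
with $\|z\|_1\le M-1$. The next lemma combines this with the method
of~\cite{NLZ}. We include a proof to make the dependence on the number of
inequalities explicit.

\begin{lemma}
\label{lem:equations}
From $r$ rational linear inequalities in at most $k$ binary variables, one can
generate $k^{O(r)}$ instances of \SSum, in polynomial time per instance. Each has
at most $k$ items and numbers of $O(rk^3)$ bits. The system is solvable if and
only if one of the instances is, and a solution of an instance yields a solution
of the system.
\end{lemma}

\begin{proof}
Add unused variables so that there are exactly $k$. Write one inequality as
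$v_0+\sum_iv_ix_i\ge0$. By the Frank--Tardos theorem with $d=k+1$ and $M=k+2$, we
may assume that the $v_i$ are integers with $|v_i|<2^E$, where $E=O(k^3)$. For
$0\le e\le E$, put
\[
 \varphi_e(x)=\lfloor v_0/2^e\rfloor+\sum_{i=1}^k\lfloor v_i/2^e\rfloor x_i .
\]
On binary vectors, $\varphi_E\le0$ and
$2\varphi_{e+1}\le\varphi_e\le2\varphi_{e+1}+k+1$.

We claim that $\varphi_0(x)\ge0$ if and only if $\varphi_e(x)=y$ for some
$e\in\{0,\dots,E\}$ and $y\in\{0,\dots,k\}$. Such an equation gives
$\varphi_0(x)\ge2^ey\ge0$. Conversely, suppose $\varphi_0(x)\ge0$ and take the
least $e$ with $\varphi_e(x)\le k$. If $e=0$, we are done. Otherwise
$\varphi_{e-1}(x)\ge k+1$, which forces $\varphi_e(x)\ge0$.

Choose a pair $(e,y)$ for each inequality, in one of
$((E+1)(k+1))^r=k^{O(r)}$ ways. This gives integer equations
$\psi_1(x)=\dots=\psi_r(x)=0$. Take an integer $\Delta=2^{O(k^3)}$ that exceeds
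every $|\psi_i(x)|$ on binary vectors. The equations hold if and only if
$\sum_i\Delta^{i-1}\psi_i(x)=0$. Indeed, the first nonzero $\psi_i(x)$ would
otherwise have to be divisible by $\Delta$. In this single equation, replace
$x_i$ by $1-x_i$ wherever its coefficient is negative, and drop the variables
with coefficient zero. The result is an instance of \SSum.
\end{proof}

\subsection{The algorithm and its guarantee}

A \emph{guess} consists of five parts:
\begin{enumerate}[label=(\arabic*)]
 \item a set $R\in\R$;
 \item a division of $\K$ into at most $4w$ blocks;
 \item a pattern for each block of this division;
 \item a family $\mathcal A$ of base blocks;
 \item a threshold $T\in\{t+ig:i=0,1,\dots,\lceil3D/g\rceil\}$.
\end{enumerate}
The guess requires that $X\cap S=R$, that $X$ match all the patterns, and that
$X$ contain every base block outside $\mathcal A$. These requirements only fix
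individual variables. If they conflict, the guess is discarded. The free
variables belong to large jobs, so there are at most $k$ of them. The
\emph{system} of the guess is
\begin{equation}
 \Psi_c(X)\le s\ \text{ for every anchor }c,\qquad
 t+b(Y)\le T,\qquad
 \Phi_G(X)\le T\ \text{ for every }G\in\mathcal A .
 \label{eq:system}
\end{equation}
It has at most $5w+1=O(\sqrt k)$ linear inequalities.

\begin{algorithm}[ht]
\caption{\Reduce}
\begin{algorithmic}[1]
\State If $\CJ(\J)\le s$, return the Johnson schedule.
\State Compute $\K$, the candidate $X^{\mathrm r}$, and the family $\R$.
\For{each guess that is not discarded}
 \State Solve \eqref{eq:system} through Lemma~\ref{lem:equations}. If a solution
 is found, record it as a candidate.
\EndFor
\State Take a candidate with smallest $f$ and expand it by
Lemma~\ref{lem:compress}(ii).
\end{algorithmic}
\end{algorithm}

Let $\mu$ be the bit length of $t+a(\J)+b(\J)$.

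\begin{theorem}
\label{thm:reduce}
Let $\eps\in(0,1)$ and $k=\lceil1/\eps\rceil$. Algorithm \Reduce{} returns a
schedule for $\prob$ with makespan at most $\OPT+D/k\le(1+\eps)\OPT$. It uses
$O(n\log n)$ arithmetic operations, $2^{O(\sqrt k\log k)}\mu^{O(1)}$ further bit
operations, and $2^{O(\sqrt k\log k)}$ calls to a decision algorithm for \SSum.
Each call has at most $k$ items and numbers of $k^{O(1)}$ bits.
\end{theorem}

\begin{proof}
Let $X$ solve the system of some guess. By Lemma~\ref{lem:pattern}, every cut of
$X$ is at most the cut at an anchor, so $X$ is feasible. Every base block that
meets $Y$ lies in $\mathcal A$. Hence $f(X)\le\Phi(X)\le T$ by
Lemma~\ref{lem:estimate}.

In case (a) of Lemma~\ref{lem:normal}, Lemma~\ref{lem:slack} gives
$f(X^{\mathrm r})\le f^*+\beta+2g$. In case (b), take the set $X$ and the division
provided there. Let $R=X\cap S$, choose patterns that $X$ matches, and let
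$\mathcal A$ consist of the base blocks that meet $Y$. Let $T$ be the least
threshold with $T\ge\Phi(X)$. Then $X$ solves the system of this guess, and
$T\le f^*+\beta+3g$. In both cases, some candidate has value at most
$f^*+\beta+3g$. By Lemma~\ref{lem:compress}, the returned makespan is at most
\[
 \OPT+\beta+15g=\OPT+\frac D{k+1}+\frac D{k(k+1)}=\OPT+\frac Dk .
\]

There are $k^{O(1)}$ choices of $R$ and $T$, and $2^w$ choices of $\mathcal A$.
There are at most $(m+1)^{4w}$ divisions and at most $(2m+2)^{4w}$ choices of
patterns for each. Since $m=O(k^2)$ and $w=O(\sqrt k)$, the number of guesses is
$2^{O(\sqrt k\log k)}$. Lemma~\ref{lem:equations} turns each guess into
$2^{O(\sqrt k\log k)}$ instances. A solution of a YES instance is recovered with
at most $k$ more calls, by deciding the items one at a time. The other steps were
analyzed in Theorem~\ref{thm:enum}.
\end{proof}

A bounded-error \SSum{} algorithm may also be used. Repeat each call $O(k)$ times
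and take the majority. By the union bound, all answers are then correct with
probability at least $2/3$. Candidates are checked against \eqref{eq:system}
before they are recorded, so the output is always a feasible schedule.

\begin{corollary}
\label{cor:schemes}
Suppose that, for every fixed polynomial bound on the bit length, \SSum{} with
$N$ items can be decided in time $2^{\sigma N}N^{O(1)}$. Then a
$(1+\eps)$-approximate schedule can be found with $O(n\log n)$ arithmetic
operations and additional time
\[
 2^{\sigma/\eps+O(\eps^{-1/2}\log(2/\eps))}\,\mu^{O(1)} .
\]
The scheme is deterministic if the \SSum{} algorithm is, and it has bounded error
if that algorithm has bounded error.
\end{corollary}

The algorithm of Horowitz and Sahni~\cite{HS} gives $\sigma=1/2$
deterministically. Recent preprints supply smaller values. For example, Kim and
Fan~\cite{KimFan} state deterministic time $O(2^{(1/2-1/450000)N})$ when the bit
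length is $2^{o(N)}$. The preprint~\cite{OpenAI} states bounded-error time
$O(2^{0.49N})$ on a word RAM when the bit length is polynomial. Our instances
meet both conditions once they are padded to exactly $k$ items with numbers
larger than the target. None of our proofs depends on these preprints.

\section{A matching reduction from Subset Sum}
\label{sec:lower}

Let $c_1,\dots,c_N$ be positive integers with sum $K$, and let $\tau$ be the
target. We may assume $0<\tau<K$, so a solution has between $1$ and $N-1$ items.
For each $r\in\{1,\dots,N-1\}$ we build one scheduling instance. It tests whether
exactly $r$ items sum to $\tau$. As in~\cite{LYLH}, and in the knapsack reduction
of Kulik and Shachnai~\cite{KS}, two opposite inequalities enforce an equation.
Here all second operations have nearly equal length. The optimum is then about
$N$ times that length, while the gap is about one such length.

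\subsection{Jobs, anchors, and the interval}

Put
\[
 \Lambda=(5N+13)K,\qquad H=(r+2)\Lambda+(2r+1)K-\tau .
\]
The instance has $N$ item jobs and two anchor jobs $p$ and $q$:
\begin{align*}
 (a_i,b_i)&=(\Lambda+c_i,\ \Lambda+2K-c_i)\qquad(1\le i\le N),\\
 (a_p,b_p)&=(\Lambda,\ \Lambda+K),\\
 (a_q,b_q)&=(\Lambda+(2r+1)K-2\tau,\ \Lambda).
\end{align*}
The interval is given by $s=H+\Lambda$ and $t=s+1$. The items and $p$ are early,
and $q$ is late. The Johnson order starts with $p$ and ends with $q$. Every
operation has length at least $\Lambda$, and the total load of $M_2$ is
\[
 B=(N+2)\Lambda+2NK .
\]
If $X$ consists of both anchors and a set $I$ of $r$ items, then with
$c(I)=\sum_{i\in I}c_i$ we have
\begin{equation}
 a(X)=H+c(I)-\tau,\qquad b(X)=H-c(I)+\tau .
 \label{eq:loads}
\end{equation}

\subsection{The largest feasible sets}

\begin{lemma}
\label{lem:encode}
If $|I|=r$ and $c(I)=\tau$, then $I\cup\{p,q\}$ is feasible. If no such $I$
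exists, every feasible set has at most $r+1$ jobs.
\end{lemma}

\begin{proof}
Let $X=I\cup\{p,q\}$ with $|I|=r$ and $c(I)=\tau$. By \eqref{eq:loads}, the cuts
at $p$ and at $q$ both equal $H+\Lambda=s$. Each item has $a_i\le b_p$, so its cut
is at most the cut at $p$ by \eqref{eq:difference}. Hence $X$ is feasible.

Conversely, suppose that some feasible set has at least $r+2$ jobs. Then some
feasible set $X$ has exactly $r+2$. Its first and last cuts show that
$b(X)\le H$ and $a(X)\le H$. Define the \emph{deficit} of job $j$ as
$\Lambda+2K-b_j$. It equals $c_i$ for item $i$, $K$ for $p$, and $2K$ for $q$.
Since
\[
 H=(r+2)(\Lambda+2K)-3K-\tau ,
\]
the deficits in $X$ sum to at least $3K+\tau$. A set that misses an anchor has
total deficit at most $3K$. Thus $X$ consists of both anchors and a set $I$ of
$r$ items, and \eqref{eq:loads} forces $c(I)=\tau$.
\end{proof}

\subsection{The gap}

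Define
\begin{equation}
 T=B+\Lambda+K=(N+3)\Lambda+(2N+1)K=(N+4)(\Lambda-3K).
 \label{eq:threshold}
\end{equation}
The last equality follows from the choice of $\Lambda$.

\begin{lemma}
\label{lem:gap}
If some $r$ items sum to $\tau$, then $\OPT\le T$. Otherwise
$\OPT>\bigl(1+\frac1{N+4}\bigr)T$.
\end{lemma}

\begin{proof}
In the first case, take the feasible set $X$ of Lemma~\ref{lem:encode}. It has
$a(X)=b(X)=H$. Then $t+b(Y)=B+\Lambda+1\le T$. All jobs of $Y$ are early and have
$a_i\le\Lambda+K$, so
\[
 a(X)+\CJ(Y)\le H+b(Y)+\Lambda+K=T .
\]
Lemma~\ref{lem:canonical} gives $\OPT\le T$.

In the second case, any schedule completes at most $r+1$ jobs by time $s$. Their
load on $M_2$ is at most
\[
 (r+1)(\Lambda+2K)=H-\Lambda+K+\tau\le H-\Lambda+2K .
\]
The rest of the load $B$ is processed after $t$. The makespan is therefore at
least
\[
 t+B-(H-\Lambda+2K)>B+2\Lambda-2K=T+(\Lambda-3K),
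\]
and $\Lambda-3K=T/(N+4)$ by \eqref{eq:threshold}.
\end{proof}

\begin{theorem}
\label{thm:lower}
\SSum{} with $N$ items can be decided in polynomial time with fewer than $N$
calls to a $(1+\frac1{N+4})$-approximation algorithm for $\prob$. Each call has
$N+2$ jobs and $t-s=1$.
\end{theorem}

\begin{proof}
Build the instance for each $r$; its numbers have $O(\log N+\log K)$ bits. By
Lemma~\ref{lem:gap}, the returned makespan is at most $(1+\frac1{N+4})T$ if and
only if some $r$ items sum to $\tau$.
\end{proof}

\begin{theorem}[The optimal exponent]
\label{thm:main}
We have $\sigma_{\mathrm{FS}}=\sigma_{\mathrm{SS}}$, both for deterministic
algorithms and for bounded-error randomized algorithms.
\end{theorem}

\begin{proof}
Suppose \SSum{} is solvable in time $2^{\sigma N}|I|^{O(1)}$. By
Corollary~\ref{cor:schemes}, for every fixed $\gamma>0$ there is a scheme with
time $2^{(\sigma+\gamma)/\eps}|I|^{O(1)}$. Hence
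$\sigma_{\mathrm{FS}}\le\sigma_{\mathrm{SS}}$.

Conversely, suppose a scheme runs in time $2^{\sigma/\eps}|I|^{O(1)}$.
Theorem~\ref{thm:lower} then solves \SSum{} in time
$2^{\sigma(N+4)}|I|^{O(1)}$. In the randomized case, repeat each call a constant
number of times and keep the best feasible schedule. A NO instance is never
accepted, and a YES instance is accepted with probability at least $2/3$. Hence
$\sigma_{\mathrm{SS}}\le\sigma_{\mathrm{FS}}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The results locate the difficulty of the problem. Rounding handles any partition
with slack $\delta$, and representative sets handle the small light jobs. What
remains is an exact choice among at most $\lceil1/\eps\rceil$ large jobs. This
choice appears to involve one constraint per job. Lemma~\ref{lem:normal} shows
that, once the cheap exchanges have been made, either one more move creates slack
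or $O(\eps^{-1/2})$ cuts control all the others.

Theorem~\ref{thm:main} does not give a numerical value for the common exponent,
and it does not assert that this exponent is positive. It transfers every upper
or lower bound on $\sigma_{\mathrm{SS}}$, conditional or not, to the flow shop.
In particular, schemes with time $2^{\gamma/\eps}|I|^{O(1)}$ exist for all
$\gamma>0$ exactly when \SSum{} has algorithms with time
$2^{\gamma N}|I|^{O(1)}$ for all $\gamma>0$.

Some questions are left open. We have not optimized the polynomials in $1/\eta$.
Their degree is high, so Algorithm \Enum{} is not offered as a practical
replacement for the simple algorithm of~\cite{LYLH}. We do not know whether the
overhead $2^{O(\sqrt k\log k)}$ in Theorem~\ref{thm:reduce} can be made
polynomial. Finally, our algorithms treat only the non-resumable model, whereas
the PTAS of~\cite{KPS} covers the semi-resumable one. It would be interesting to
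know whether the same exponent can be attained there.

\section{Conclusion}
\label{sec:conclusion}

For $\prob$, every fixed ratio above one can be reached with $O(n\log n)$
arithmetic operations. Ratio $1+\eps$ reduces to subexponentially many \SSum{}
instances with at most $\lceil1/\eps\rceil$ items. Conversely, \SSum{} with $N$
items reduces to approximation with $\eps=1/(N+4)$. The best exponent of an
approximation scheme for this flow shop is therefore the best exponent of an
exact algorithm for \SSum.

\end{document}
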